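\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bI}{\mathbf I}\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf\Sigma}\newcommand{\bP}{\mathbf\Pi}
\newcommand{\vf}{\mathbf f}\newcommand{\vg}{\mathbf g}\newcommand{\vm}{\mathbf m}
\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vxi}{\boldsymbol\xi}\newcommand{\vmu}{\boldsymbol\mu}
\newcommand{\E}{\mathbb E}\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}\newcommand{\eps}{\varepsilon}\newcommand{\ii}{\mathrm i}
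\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
{\bf\large On the product of the Moore--Penrose inverse of a singular Wishart matrix and a Gaussian vector}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the product of the Moore--Penrose inverse of a singular Wishart matrix and an independent Gaussian vector when the rank of the covariance matrix exceeds the number of degrees of freedom. The exact finite sample distribution of the product is derived for an arbitrary covariance matrix. It is then expressed, with an explicit weight, through two Gaussian vectors and two scalar random variables. Omitting the weight changes the distribution of the whole vector by at most $CV^{-1/2}$ in total variation, where $C$ is an absolute constant and $V$ is an effective sample size. The same results hold jointly for any fixed number of powers of the Moore--Penrose inverse. As a consequence, linear combinations of the product are shown to be asymptotically normal under conditions that allow unbounded condition numbers and any ratio of the dimension to the sample size.
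\end{abstract}

\noindent AMS Classification: 60B20, 60E05, 60F05, 62E15, 62H10

\section{Introduction}

Many statistics computed from a normal sample are functions of a Wishart matrix $\bA\sim\mathcal W_k(n,\bS)$ and an independent normal vector $\vz$. The product $\bA^{-1}\vz$ is a central example. Up to a constant, it gives the coefficients of the linear discriminant function and the estimated weights of the tangency portfolio.

The distribution of this product was found by Bodnar and Okhrin \cite{BO11}, and that of $\bA\vz$ by Bodnar, Mazur and Okhrin \cite{BMO}. Bodnar, Mazur, Muhinyuza and Parolya \cite{BMMP} treated $\bA\vz$ for a covariance matrix of rank $r<k$. They obtained a stochastic representation in which no random matrix appears, and deduced asymptotic normality in high dimension from it. For the inverse product in the singular case, $\bA^{-1}$ is replaced by the Moore--Penrose inverse $\bA^+$. If $r\le n$, the range of $\bA$ is almost surely that of $\bS$, and the problem reduces to the non-singular one (see \cite{BMP}).

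When $r>n$, the range of $\bA$ is random, and $\bS$ can no longer be removed by a linear transformation. This is the usual situation when there are more variables than observations. The density of the whole matrix $\bA^+$ is given in \cite{BO08}. Cook and Forzani \cite{CF} computed its first two moments for $\bS=\bI$. For general $\bS$, Imori and von Rosen \cite{IR} bounded these moments, and Alfelt and Mazur \cite{AM} bounded those of the portfolio weights. For dimension proportional to the sample size and bounded spectrum, the eigenvalues of $\bA^+$ were studied in \cite{BDP}, and Bodnar and Parolya \cite{BP} found the almost sure limits of weighted traces of its powers. Central limit theorems for bilinear forms of the resolvent are also available in that regime \cite{BaiMP,YZ}. To our knowledge, the finite sample distribution of $\bA^+\vz$ for general $\bS$ has remained open.

In this paper we derive that distribution for every $\bS$ and all $r>n\ge2$. We then construct an approximation to $\bA^+\vz$ from two Gaussian vectors and two scalars, and compute the likelihood ratio which makes the construction exact. The ratio is close to one, with a bound that depends on $(k,n,\bS,\vz)$ only through a single number $V$. The bound is in total variation, so it applies to every statistic computed from $\bA^+\vz$, however many coordinates it involves.

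Several ingredients come from earlier work. The representation in \cite{BMMP} conditions on $\vx^T\bA\vx$ to describe $\bA\vx$ for a fixed $\vx$. We split off the same part of $\bA$ at the random point $\vx=\bA^+\vz$, using the Kac--Rice device familiar from exact densities of estimators (see, e.g., \cite{HA}). Iteration gives a tridiagonal form of $\bA^+$, in the spirit of \cite{DE,Lu}. The matrix $\bP$ below is a known surrogate for a random projection \cite{DLLM}. Han and Xu \cite{HX} showed that Lipschitz functions of the minimum norm interpolator concentrate around their values in a Gaussian model similar to the first step of our construction. Integrals of a characteristic polynomial and of its reciprocal also occur together in the supersymmetric method \cite{RKGZ}, and $V$ is H\'ajek's parameter from rejective sampling \cite{Hajek}.

Section 2 contains the properties of the singular Wishart distribution that we need. The finite sample and asymptotic results are proved in Section 3. Section 4 describes the resulting simulation method and checks the formulas in a solvable case, and Section 5 gives a summary.

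\section{Preliminary results}

Let $\bA=\bX^T\bX$, where the $n$ rows of $\bX$ are independent $\cN_k(\mathbf 0,\bS)$ vectors and $\operatorname{rank}(\bS)=r>n$. The matrix $\bA^+$ vanishes on the kernel of $\bS$ and maps into its range. We therefore identify this range with $\mathbb R^r$ and replace all vectors by their projections onto it. From now on $\bS$ is positive definite with eigenvalues $\lambda_1,\dots,\lambda_r$, and coordinates refer to its eigenvectors. We first take $\vz\neq\mathbf 0$ to be fixed. A random $\vz$ independent of $\bA$ is handled by conditioning.

Determinants are denoted by $|\cdot|$, and $c_m=2^{1-m/2}/\Gamma(m/2)$, so that the $\chi_m$ density is $c_mx^{m-1}e^{-x^2/2}$. Let
\[
\cS(\vz)=\{\vy:\ \vy^T(\vz-\vy)=0\}
\]
be the sphere with diameter $[\mathbf 0,\vz]$, and let $d_{\vz}\vy$ be its surface measure divided by $\|\vz\|$. For non-zero $\vy$ and $\vw$ put
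\[
\bQ_{\vy}=\bI-\frac{\vy\vy^T}{\|\vy\|^2},\qquad
\bS_{\vw}=\bS-\frac{\bS\vw\vw^T\bS}{\vw^T\bS\vw}.
\]
The range of $\bS_{\vw}$ is $\vw^\perp$. On this space its determinant is $|\bS|\,\|\vw\|^2/\vw^T\bS\vw$, and $\vy^T\bS_{\vw}^+\vy=\vy^T\bS^{-1}\vy$. Finally, $G(\vy,\bX)$ is the Gram determinant of $\vy$ and the rows of $\bX$. Thus
\begin{equation}\label{gram}
G(\vy,\bX)=\|\vy\|^2\,|\bX\bQ_{\vy}\bX^T|=\operatorname{dist}(\vy,\text{row space of }\bX)^2\,|\bX\bX^T|.
\end{equation}

The first proposition removes one degree of freedom from $\bA$.

\begin{proposition}\label{p1}
Let $1\le n<r$, $\vy=\bA^+\bA\vz$, $\rho=(\vz^T\bA^+\vz)^{1/2}$ and $\bA'=\bA-\vy\vy^T/\rho^2$. For every Borel function $F\ge0$,
\begin{multline*}
\E F(\vy,\rho,\bA')=\frac{c_n}{(2\pi)^{(r-1)/2}|\bS|^{1/2}}\int_{\cS(\vz)}\int_0^\infty
\frac{\exp\{-\vy^T\bS^{-1}\vy/(2\rho^2)\}}{\rho^{r-n+2}\,(\vw^T\bS\vw)^{(n-1)/2}}\\
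\times\E\big[F(\vy,\rho,\bX'^T\bX')\,G(\vy,\bX')\big]\,d\rho\,d_{\vz}\vy,
\end{multline*}
where $\vw=\vz-\vy$ and $\bX'$ has $n-1$ independent $\cN(\mathbf 0,\bS_{\vw})$ rows.
\end{proposition}

\begin{proof}
Almost surely $\bX$ lies in the open set $\mathcal X$ of matrices of rank $n$ for which $\vy\notin\{\mathbf 0,\vz\}$. Let $\Phi$ be continuous, compactly supported in $\mathcal X$, and invariant under left multiplication by orthogonal matrices. Let $\varphi_h$ be the uniform density on the ball of radius $h$ in $\mathbb R^n$. For $\bX\in\mathcal X$,
\[
\int_{\mathbb R^n}|\bX\bX^T|\,\varphi_h(\bX\vz-\bX\bX^T\mathbf a)\,d\mathbf a=1 .
\]
Multiply by $\Phi(\bX)$, take expectations, and pass to polar coordinates in $\mathbf a$, with radius $\rho$. The unit sphere has area $c_n(2\pi)^{n/2}$, and by invariance the direction of $\mathbf a$ may be fixed at the first basis vector. Write the first row of $\bX$ as $\vy^T/\rho$, so that now $\vy\sim\cN(\mathbf 0,\rho^2\bS)$. Call the remaining rows $\bX_0$, and put $\vw=\vz-\vy$. Then
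\[
\E\Phi(\bX)=c_n(2\pi)^{n/2}\int_0^\infty\rho^{n-3}\,
\E\big[\Phi(\bX)\,G(\vy,\bX_0)\,\varphi_h(\vy^T\vw/\rho,\ \bX_0\vw)\big]\,d\rho .
\]
On the support of the integrand, $\mathbf a$ is within $O(h)$ of $(\bX\bX^T)^{-1}\bX\vz$. Hence, for small $h$, the numbers $\rho$, $\|\vy\|$ and $\|\vw\|$ stay in a compact subset of $(0,\infty)$.

Given $\vy$, we have $\bX_0=\bX'+(\bX_0\vw)\vw^T\bS/\vw^T\bS\vw$, where $\bX'$ is as in the statement and is independent of $\bX_0\vw\sim\cN(\mathbf 0,\vw^T\bS\vw\,\bI_{n-1})$. The gradient of $\vy\mapsto\vy^T\vw/\rho$ has norm $\|\vz\|/\rho$ on $\cS(\vz)$. By the coarea formula, the right-hand side is therefore the integral of $\varphi_h$ against a function which is continuous at the origin. As $h\to0$, the measure $d\vy$ is replaced by $\rho\,d_{\vz}\vy$, the matrix $\bX_0$ is replaced by $\bX'$, and a factor $(2\pi\vw^T\bS\vw)^{-(n-1)/2}$ appears. Inserting the normal density of $\vy$ gives the stated formula, with $F$ replaced by $\Phi$ evaluated at the matrix with rows $\vy^T/\rho$ and $\bX'$.

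This identity extends to all invariant Borel functions $\Phi\ge0$. If $G(\vy,\bX')>0$, the matrix just described has rank $n$, annihilates $\vw$, and contains $\vy$ in its row space. For it, $\bA^+\bA\vz=\vy$, $\vz^T\bA^+\vz=\rho^2$ and $\bA'=\bX'^T\bX'$. The proposition follows.
\end{proof}

Repeated use of Proposition \ref{p1} produces powers of a Gram determinant. Their expectations follow from classical facts about zonal polynomials. Let $\nu_q$ be the probability measure on $[-\pi,\pi]^q$ with density proportional to $\prod_{a<b}|e^{\ii\theta_a}-e^{\ii\theta_b}|^4$.

\begin{proposition}\label{p2}
Let $\bX$ have $m\le r$ independent $\cN_r(\mathbf 0,\bC)$ rows, where $\bC$ is positive semi-definite. For every integer $q\ge1$, the moment $Z_{m,q}(\bC)=\E|\bX\bX^T|^q$ equals
\[
\prod_{i=1}^m i(i+2)\cdots(i+2q-2)\ \int\prod_{a=1}^q e^{-\ii m\theta_a}\,|\bI+e^{\ii\theta_a}\bC|\ d\nu_q .
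\]
In particular, let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of $\bC$, with $e_0=1$ and $e_j=0$ for $j<0$. Then $Z_{m,1}=m!\,e_m$ and
\[
Z_{m,2}=\frac{m!\,(m+2)!}{6}\,\big(3e_m^2-4e_{m-1}e_{m+1}+e_{m-2}e_{m+2}\big).
\]
\end{proposition}

\begin{proof}
Let $P^{(\alpha)}_\lambda$ be the monic Jack polynomials. We use the following facts from \cite[Chapter VI, Sections 4, 5 and 10]{Mac}:
\begin{itemize}
\item $P^{(\alpha)}_{(q^m)}(x_1,\dots,x_m,0,\dots,0)=(x_1\cdots x_m)^q$;
\item $\prod_{i,a}(1+x_it_a)=\sum_\lambda P^{(2)}_\lambda(x)P^{(1/2)}_{\lambda'}(t)$, where $\lambda'$ is the conjugate partition;
\item the polynomials $P^{(1/2)}_{\lambda}(e^{\ii\theta_1},\dots,e^{\ii\theta_q})$ are orthogonal with respect to $\nu_q$.
\end{itemize}
They show that the integral equals the zonal polynomial $P(\bC)$, where $P=P^{(2)}_{(q^m)}$ is evaluated at the eigenvalues. Write $\bX=\mathbf G\bC^{1/2}$ with $\mathbf G$ standard normal. Then $|\bX\bX^T|^q=P(\mathbf G^T\mathbf G\bC)$. The average of $P(\mathbf H^T\bB\mathbf H\bC)$ over orthogonal $\mathbf H$ is $P(\bB)P(\bC)/P(\bI)$ \cite[Theorem 7.2.5]{Mui}. Hence $Z_{m,q}(\bC)$ is a constant multiple of $P(\bC)$. If $\bC$ is a projection of rank $m$, then $P(\bC)=1$ and $|\bX\bX^T|$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_m$ variables, which gives the constant. For $q=2$ use $|1-e^{\ii\theta}|^4=6-8\cos\theta+2\cos2\theta$.
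\end{proof}

We next define the effective sample size. For positive semi-definite $\bC$ let
\[
\bP(\bC)=\bC(\bI+\bC)^{-1},\qquad \bR(\bC)=\bI-\bP(\bC),\qquad \bD(\bC)=\bP(\bC)\bR(\bC).
\]
Let $t_0>0$ be the solution of $\tr\bP(t_0\bS)=n$. Without an argument, $\bP$, $\bR$ and $\bD$ are evaluated at $t_0\bS$. The eigenvalues of $\bP$ and $\bD$ are $p_i=t_0\lambda_i/(1+t_0\lambda_i)$ and $d_i=p_i(1-p_i)$. We put
\[
V=V(\bS,n)=\tr\bD=\sum_{i=1}^rp_i(1-p_i).
\]
Always $V\le\min(n,r-n)$. If $\bS$ has condition number $\varkappa$, then $V\ge n(r-n)/(\varkappa r)$.

As functions of $s$, the eigenvalues of $\bP(t_0e^s\bS)$, $\bR(t_0e^s\bS)$ and $\bD(t_0e^s\bS)$ satisfy
\begin{equation}\label{der}
(\log p_i)'=1-p_i,\qquad(\log(1-p_i))'=-p_i,\qquad(\log d_i)'=1-2p_i .
\end{equation}
Each of them therefore differs from its value at $s=0$ by a factor between $e^{-|s|}$ and $e^{|s|}$. Moreover, with $\bP_t=\bP(t\bS)$, the rank-one update formulas give
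\begin{equation}\label{upd}
|\bI+t\bS_{\vw}|=|\bI+t\bS|\,\frac{\vw^T\bP_t\vw}{t\,\vw^T\bS\vw},\qquad
\bP(t\bS_{\vw})=\bP_t-\frac{\bP_t\vw\vw^T\bP_t}{\vw^T\bP_t\vw}.
\end{equation}
Below, $C_q$ denotes constants that depend only on $q$.

\begin{proposition}\label{p3}
Let $\vy$ and $\vw$ be non-zero and orthogonal, and let $\bX'$ have $n-1$ independent $\cN(\mathbf 0,\bS_{\vw})$ rows.
\begin{itemize}
\item[(a)] Put $K=(\vw^T\bP\vw)(\vy^T\bR\vy)+(\vy^T\bP\vw)^2$. If $V\ge C_q$, there is $c>0$, not depending on $\vy$ and $\vw$, such that
\[
\left|\frac{(\vw^T\bS\vw)^q\,\E\,G(\vy,\bX')^q}{c\,K^q}-1\right|\le\frac{C_q}{\sqrt V}.
\]
\item[(b)] If $V\ge2$, the quantities $t_0'$ and $V'$ belonging to $(\bS_{\vw},n-1)$ satisfy $|\log(t_0'/t_0)|\le2/V$ and $|V'-V|\le3$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\bC=\bQ_{\vy}\bS_{\vw}\bQ_{\vy}$, and define $K(t)$ as $K$ with $t$ in place of $t_0$. We have $\|\vy\|^2|\bI+t\bC|=|\bI+t\bS_{\vw}|\,\vy^T(\bI+t\bS_{\vw})^{-1}\vy$. Thus \eqref{upd} yields the identity of rational functions
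\[
t\,(\vw^T\bS\vw)\,\|\vy\|^2\,|\bI+t\bC|=|\bI+t\bS|\,K(t).
\]
Put $\phi_i(\theta)=1-p_i+p_ie^{\ii\theta}$ and $\phi(\theta)=e^{-\ii n\theta}\prod_i\phi_i(\theta)$. By \eqref{gram} and Proposition \ref{p2} applied to $t_0\bC$, the numerator in (a) is a positive multiple of
\begin{equation}\label{cont}
\int\prod_{a=1}^q\phi(\theta_a)K(t_0e^{\ii\theta_a})\,d\nu_q ,
\end{equation}
and the multiplier does not depend on $\vy$ and $\vw$.

Replacing $t_0$ by $t_0e^{\ii\theta}$ adds $\Delta_i=d_i(e^{\ii\theta}-1)/\phi_i(\theta)$ to $p_i$. Hence
\[
K(t_0e^{\ii\theta})-K=\sum_i\Delta_ik_i-\sum_{i<l}\Delta_i\Delta_l(w_iy_l-w_ly_i)^2,
\]
where $k_i=(\vy^T\bR\vy)w_i^2-(\vw^T\bP\vw)y_i^2+2(\vy^T\bP\vw)y_iw_i$. Since $\bD\preceq\bP$ and $\bD\preceq\bR$, we have $\sum_id_i|k_i|\le3K$ and $\sum_{i<l}d_id_l(w_iy_l-w_ly_i)^2\le K$.

Furthermore, $|\phi_i(\theta)|\le e^{-d_i(1-\cos\theta)}\le e^{-d_i\theta^2/5}$ on $[-\pi,\pi]$, and $d_i\le1/4$. So the product of all the $|\phi_i|$ but at most two is bounded by $e^{1-V\theta^2/5}$. It follows that
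\[
|\phi(\theta)|\le e^{-V\theta^2/5},\qquad
\big|\phi(\theta)\big(K(t_0e^{\ii\theta})-K\big)\big|\le14K|\theta|e^{-V\theta^2/5}.
\]
Put $\eps=V^{-1/2}$ and substitute $\theta_a=\eps x_a$. We find that \eqref{cont} differs from $K^q\int\prod_a\phi(\theta_a)\,d\nu_q$ by at most $C_qK^q\eps^{2q^2-q+1}$.

The function $\phi$ is the characteristic function of a centred sum of independent Bernoulli variables with variance $V$. Hence $\phi(\eps x)\to e^{-x^2/2}$ along every sequence with $V\to\infty$. By dominated convergence, $\eps^{q-2q^2}\int\prod_a\phi(\theta_a)\,d\nu_q$ tends to a positive constant depending only on $q$. This proves (a).

(b) By \eqref{upd}, $\bB=\bP_t-\bP(t\bS_{\vw})$ is positive semi-definite with trace at most one. With $s=\log(t_0'/t_0)$, it follows from \eqref{der} that
\[
1\ge|\tr\bP_{t_0'}-n|\ge V(1-e^{-|s|}).
\]
Thus $|s|\le2/V$ and $|\tr\bD(t_0'\bS)-V|\le2$. Finally, $\tr\bD(t\bS_{\vw})-\tr\bD(t\bS)=\tr\big[\bB(\bP_t+\bP(t\bS_{\vw})-\bI)\big]$ lies in $[-1,1]$.
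\end{proof}

\section{Main results}

\subsection{Finite sample results}

We now repeat the reduction of Proposition \ref{p1}. Start with $\vy_0=\vz$, $\bA_1=\bA$ and $\bS_1=\bS$, and for $j=1,\dots,n$ put
\begin{gather*}
\vy_j=\bA_j^+\bA_j\vy_{j-1},\qquad\rho_j^2=\vy_{j-1}^T\bA_j^+\vy_{j-1},\qquad\bA_{j+1}=\bA_j-\vy_j\vy_j^T/\rho_j^2 .
\end{gather*}
The following quantities are functions of $\vy_0,\dots,\vy_j$:
\begin{equation}\label{defs}
\begin{gathered}
\vw_j=\vy_{j-1}-\vy_j,\qquad\bS_{j+1}=(\bS_j)_{\vw_j},\qquad Y_j=\vy_j^T\bS^{-1}\vy_j,\qquad W_j=\vw_j^T\bS_j\vw_j,\\
M_j=\|\vy_j\|^{2j}\,Z_{n-j,j}(\bQ_{\vy_j}\bS_{j+1}\bQ_{\vy_j}).
\end{gathered}
\end{equation}
We also put $\vw_{n+1}=\vy_n$. The range of $\bS_j$ is $\{\vw_1,\dots,\vw_{j-1}\}^\perp$. The determinant $|\bS_j|$, the sphere $\cS(\vy_{j-1})$ and the measure $d_{\vy_{j-1}}\vy_j$ are taken within this space.

\begin{theorem}\label{t1}
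Let $\bA\sim\mathcal W_k(n,\bS)$ with $\operatorname{rank}(\bS)=r>n$, and let $1\le q\le n$.
\begin{itemize}
\item[(a)] Almost surely $\vw_1,\dots,\vw_{n+1}$ are non-zero and orthogonal. Put $\vf_1=\vw_2/\|\vw_2\|^2$ and $\vf_j=\vw_{j+1}/\|\vw_{j+1}\|^2-\vw_j/\|\vw_j\|^2$ for $j\ge2$. Then $\bA^+=\sum_{j=1}^n\rho_j^2\vf_j\vf_j^T$, and
\begin{equation}\label{pow}
\bA^+\vz=\rho_1^2\vf_1,\qquad(\bA^+)^l\vz=\Big(\sum_{j<q}\rho_j^2\vf_j\vf_j^T\Big)^l\vz\quad(1\le l<q).
\end{equation}
\item[(b)] The variables $Y_j/\rho_j^2\sim\chi^2_{r-n+2j-1}$, $j\le q$, and the tuple $(\vy_1,\dots,\vy_q)$ are mutually independent. With respect to $\prod_{j\le q}d_{\vy_{j-1}}\vy_j$, the tuple has the density
\[
M_q\prod_{j=1}^q\frac{c_{n-j+1}\,\|\vw_j\|^{2j-2}}{c_{r-n+2j-1}\,(2\pi)^{(r-j)/2}\,|\bS_j|^{1/2}\;Y_j^{(r-n+2j-1)/2}\;W_j^{(n-j)/2}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bX_j$ have $n-j+1$ independent $\cN(\mathbf 0,\bS_j)$ rows, and put
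\[
a_j=\frac{c_{n-j+1}\,\|\vw_j\|^{2j-2}\exp\{-Y_j/(2\rho_j^2)\}}{(2\pi)^{(r-j)/2}\,|\bS_j|^{1/2}\,\rho_j^{r-n+2j}\,W_j^{(n-j)/2}} .
\]
We claim that, for every non-negative function $F$ of $(\vy_j,\rho_j)_{j\le q}$ and $\bA_{q+1}$,
\[
\E F=\int\E\big[F\cdot G(\vy_q,\bX_{q+1})^q\big]\prod_{j\le q}a_j\,d\rho_j\,d_{\vy_{j-1}}\vy_j,
\]
where $\bA_{q+1}=\bX_{q+1}^T\bX_{q+1}$ on the right. For $q=1$ this is Proposition \ref{p1}. To pass from $q-1$ to $q$, apply that proposition to the inner expectation, with $(\bS_q,\,n-q+1,\,r-q+1,\,\vy_{q-1})$ in place of $(\bS,n,r,\vz)$. By \eqref{gram}, in the new variables
\[
G(\vy_{q-1},\bX_q)=\|\vw_q\|^2\,|\bX_q\bX_q^T|=\|\vw_q\|^2\rho_q^{-2}\,G(\vy_q,\bX_{q+1}),
\]
and the claim follows. Again by \eqref{gram}, $\E\,G(\vy_q,\bX_{q+1})^q=M_q$. So $(\vy_j,\rho_j)_{j\le q}$ has the density
\begin{equation}\label{joint}
M_q\,a_1\cdots a_q .
\end{equation}
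The substitutions $x_j=Y_j^{1/2}/\rho_j$ give (b).

Part (b) with $q=n$ shows that the $\vw_j$ are almost surely non-zero. The range of $\bA_j$ is orthogonal to $\vw_j$ and contains $\vy_j,\dots,\vy_n$. Hence the $\vw_j$ are orthogonal. Since $\vy_i=\sum_{l>i}\vw_l$, the vectors $\vf_1,\dots,\vf_n$ form the basis of the range of $\bA$ which is dual to $\vy_1,\dots,\vy_n$. As $\bA_{n+1}=\mathbf 0$, we have $\bA=\sum_j\vy_j\vy_j^T/\rho_j^2$, and the formula for $\bA^+$ follows. Finally, $\vf_1^T\vz=1$, $\vf_j^T\vz=0$ for $j\ge2$, and $\vf_i^T\vf_j=0$ for $|i-j|>1$. This gives \eqref{pow}.
\end{proof}

The case $q=2$ is the exact distribution of the product. It follows from Proposition \ref{p2}, the relation $|\bS_2|=|\bS|\,\|\vw_1\|^2/W_1$ and the identity $c_{n-1}c_n=\sqrt{2/\pi}/(n-2)!$.

\begin{corollary}\label{c1}
Let $r>n\ge2$. Then
\[
\bA^+\vz\ \stackrel d=\ \frac{\vy_1^T\bS^{-1}\vy_1}{\zeta}\ \frac{\vy_1-\vy_2}{\|\vy_1-\vy_2\|^2},
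\]
where $\zeta\sim\chi^2_{r-n+1}$ is independent of $(\vy_1,\vy_2)$. With respect to $d_{\vy_1}\vy_2\,d_{\vz}\vy_1$, this pair has the density
\begin{multline*}
\frac{n!\,\Gamma(\frac{r-n+1}2)\,\Gamma(\frac{r-n+3}2)}{3\cdot2^{n-1}\pi^{r-1}\,|\bS|}\cdot
\frac{\|\vy_1-\vy_2\|^2\,\|\vy_2\|^4}{\|\vz-\vy_1\|}\\
\times\frac{3e_{n-2}^2-4e_{n-3}e_{n-1}+e_{n-4}e_n}
{(\vy_1^T\bS^{-1}\vy_1)^{\frac{r-n+1}2}\,(\vy_2^T\bS^{-1}\vy_2)^{\frac{r-n+3}2}\,|\bW^T\bS\bW|^{\frac{n-2}2}} .
\end{multline*}
Here $\bW=(\vz-\vy_1,\ \vy_1-\vy_2)$, and the $e_j$ are the elementary symmetric functions of the eigenvalues of
$\bQ_{\vy_2}\big(\bS-\bS\bW(\bW^T\bS\bW)^{-1}\bW^T\bS\big)\bQ_{\vy_2}$.
\end{corollary}

Next, we express this distribution through Gaussian vectors. Consider the following way of generating $(\vy_j,\rho_j)_{j\le q}$, in which no random matrix is drawn. Start with $\vy_0=\vz$, keep the definitions \eqref{defs}, and carry out three steps for each $j=1,\dots,q$.
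\begin{itemize}
\item[(i)] Draw $\tau_j>0$ from the density $t^{n-j}/(N_j\,|\bI+t\bS_j|)$, where $N_j$ is the normalizing constant.
\item[(ii)] Draw $\vxi_j\sim\cN(\mathbf 0,\bD(\tau_j\bS_j))$.
\item[(iii)] Put $\vy_j=\bP(\tau_j\bS_j)\vy_{j-1}+\eta_j\vxi_j$ and $\rho_j^2=\tau_j\eta_j^2$, where $\eta_j$ is the positive root of
\begin{equation}\label{quad}
\eta^2\|\vxi_j\|^2-\eta\,\vy_{j-1}^T\big(\bI-2\bP(\tau_j\bS_j)\big)\vxi_j=\vy_{j-1}^T\bD(\tau_j\bS_j)\vy_{j-1}.
\end{equation}
\end{itemize}
Equation \eqref{quad} says that $\vy_j\in\cS(\vy_{j-1})$. Thus $\vy_j$ is the point at which a ray with a Gaussian direction, started inside this sphere, meets it. We write $\widetilde\E$ for expectation under the construction.

\begin{theorem}\label{t2}
Let $1\le q\le n<r$. For every non-negative Borel function $F$ of $(\vy_j,\rho_j)_{j\le q}$ we have $\E F=\widetilde\E[F\,L_q]$, where
\[
L_q=M_q\prod_{j=1}^q\frac{\sqrt{2\pi}\,c_{n-j+1}\,c_{n+j}\,N_j\,W_j^{\,j}\,\|\vw_j\|^{2j-2}}{\eta_j^{4j-2}\,J_j},\qquad
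J_j=\vy_{j-1}^T\bD(\tau_j\bS_j)\vy_{j-1}+\eta_j^2\|\vxi_j\|^2 .
\]
In particular, for $n\ge2$ and Borel $F\ge0$ on $\mathbb R^r$,
\begin{equation}\label{rep}
\E F(\bA^+\vz)=\widetilde\E\big[F(\tilde\vx)\,L_2\big],\qquad\tilde\vx=\tau_1\eta_1^2\,\frac{\vy_1-\vy_2}{\|\vy_1-\vy_2\|^2}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the first step and omit its index. Given $\tau$, let $\bP_\tau,\bR_\tau,\bD_\tau$ be evaluated at $\tau\bS$, and put
\[
\vu=\eta\vxi=\vy-\bP_\tau\vz=\bR_\tau\vy-\bP_\tau\vw .
\]
The outer unit normal of $\cS(\vz)$ at $\vy$ is $(\vy-\vw)/\|\vz\|$, and \eqref{quad} gives $(\vy-\vw)^T\vu=J$. Polar coordinates centred at $\bP_\tau\vz$ therefore yield $d\vxi=J\eta^{-r-1}\,d\eta\,d_{\vz}\vy$. Using $\vy^T\vw=0$ and $\rho^2=\tau\eta^2$, we also have
\begin{equation}\label{norm}
\vxi^T\bD_\tau^{-1}\vxi=\frac{Y+\tau^2W}{\rho^2},\qquad|\bD_\tau|^{1/2}=\frac{\tau^{r/2}|\bS|^{1/2}}{|\bI+\tau\bS|}.
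\end{equation}
The same computation applies at step $j$, in dimension $r-j+1$. Given the earlier steps, $(\tau_j,\vy_j,\rho_j)$ thus has the positive density
\begin{equation}\label{prop}
\frac{J_j\,\tau_j^{n-j}\exp\{-(Y_j+\tau_j^2W_j)/(2\rho_j^2)\}}{N_j\,(2\pi)^{(r-j+1)/2}\,|\bS_j|^{1/2}\,\rho_j^{r-j+2}} .
\end{equation}
In the Wishart model, introduce $\tau_j$ by requiring that the variables $\tau_jW_j^{1/2}/\rho_j\sim\chi_{n+j}$ be independent of each other and of $\bA$. This multiplies $a_j$ in \eqref{joint} by
\[
c_{n+j}\,W_j^{(n+j)/2}\rho_j^{-n-j}\,\tau_j^{n+j-1}\exp\{-\tau_j^2W_j/(2\rho_j^2)\}.
\]
The ratio of the resulting density to the product of the densities \eqref{prop} is $L_q$.
\end{proof}

The next theorem shows that the weight is close to one, uniformly in all the parameters.

\begin{theorem}\label{t3}
Let $1\le q\le n<r$. If $V\ge C_q$, then $\widetilde\E(L_q-1)^2\le C_q/V$. Consequently, for all $\bS$ and $\vz$, the distributions of $(\vy_j,\rho_j)_{j\le q}$ in the Wishart model and under (i)--(iii) are within $C_qV^{-1/2}$ in total variation. In particular, there is an absolute constant $C$ such that, for $r>n\ge2$,
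\[
\sup_{\mathcal B\ \mathrm{Borel}}\big|P(\bA^+\vz\in\mathcal B)-P(\tilde\vx\in\mathcal B)\big|\le\frac C{\sqrt V}.
\]
The same bound holds for the pairs $(\vz,\bA^+\vz)$ and $(\vz,\tilde\vx)$ if $\vz\sim\cN_k(\vmu,\kappa\bS)$, $\kappa>0$, is independent of $\bA$.
\end{theorem}

\begin{proof}
The statements about total variation follow from the first one by the Cauchy--Schwarz inequality. For small $V$ they are trivial, and the bound does not depend on $\vz$.

Put $L_0=1$. The ratio $L_j/L_{j-1}$ is a ratio of conditional densities, so it has conditional mean one given the earlier steps. By Proposition \ref{p3}(b), $V_j=V(\bS_j,n-j+1)\ge V-3(j-1)$. It is therefore enough to bound the conditional variance of $L_j/L_{j-1}$ by $C_j/V_j$, since then $\widetilde\E L_q^2\le\prod_j(1+C_j/V_j)$.

Fix the earlier steps, rename $(\bS_j,n-j+1,\vy_{j-1})$ as $(\bS,n,\vz)$, and omit the index of the step. The ratio is proportional to
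\begin{equation}\label{wt}
\frac{(\vw^T\bS\vw)^j\,\E\,G(\vy,\bX')^j\ \|\vw\|^{2j-2}}{\eta^{4j-2}\,J},
\end{equation}
where the expectation is over $\bX'$ only. By homogeneity we may assume that $\vz^T\bD\vz=1$. Put $\eps=V^{-1/2}$. We write $\cO(x)$ for a random variable whose $L^p$ norm, for each finite $p$, is at most $Cx$ once $V\ge C$, with $C$ depending only on $p$ and $j$. Such bounds can be multiplied by H\"older's inequality. We show that \eqref{wt} is a constant times $1+\cO(\eps)$.

The variable $s=\log(\tau/t_0)$ has density proportional to $e^{-\psi(s)}$, where $\psi(s)=\sum_i\log(1-p_i+p_ie^s)-ns$. By \eqref{der},
\begin{equation}\label{psi}
\psi(0)=\psi'(0)=0,\qquad Ve^{-|s|}\le\psi''(s)\le Ve^{|s|}.
\end{equation}
Hence $\psi(s)\ge V\min(s^2,|s|)/3$ everywhere, and $\psi(s)\le Vs^2$ for $|s|\le1$. It follows that $e^{|s|}=1+\cO(\eps)$.

Write $\vxi=\bD_\tau^{1/2}\vg$, where $\vg$ is standard normal and independent of $\tau$. Let $\bB$ be a diagonal matrix of norm at most one which depends only on $\tau$. Conditioning on $\tau$ and using \eqref{der} with the moment bounds for Gaussian linear and quadratic forms, we obtain
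\begin{equation}\label{forms}
\vz^T\bB\vxi=\cO(1),\qquad\vxi^T\bB\vxi/V=\tr(\bB\bD)/V+\cO(\eps).
\end{equation}
Since $d_i\le1/4$, concavity of the logarithm gives $\widetilde\E e^{-t\vg^T\bD\vg}\le(1+t/2)^{-2V}$ for $t\ge0$. So the negative moments of $\vg^T\bD\vg$ are at most those of $\chi^2_{4V}/4$, and $V/\|\vxi\|^2=\cO(1)$.

Put $\sigma_\tau^2=\vz^T\bD_\tau\vz\in[e^{-|s|},e^{|s|}]$. The solution of \eqref{quad} is
\begin{equation}\label{eta}
\eta=\frac{\sigma_\tau}{\|\vxi\|}\big(\sqrt{1+x^2}+x\big),\qquad x=\frac{\vz^T(\bI-2\bP_\tau)\vxi}{2\sigma_\tau\|\vxi\|}=\cO(\eps).
\end{equation}
The reciprocal of the bracket is $\sqrt{1+x^2}-x$. Hence $\eta/\eps$ and $\eps/\eta$ are both $1+\cO(\eps)$. Next, $J=2+\cO(\eps)$ and $J\ge\sigma_\tau^2$, so $2/J=1+\cO(\eps)$. Since $\vz^T\bR\vz\ge1$,
\[
\|\vw\|^2=\vz^T\vw=\vz^T\bR_\tau\vz-\eta\,\vz^T\vxi=\vz^T\bR\vz\,(1+\cO(\eps)).
\]
Finally, put $\alpha=\vz^T\bD\bP\vz$, $\beta=\tr(\bD\bP)/V$ and $\delta=\alpha-\beta\in[-1,1]$. Substituting $\vy=\bP_\tau\vz+\eta\vxi$ and $\vw=\bR_\tau\vz-\eta\vxi$, and using \eqref{der} and \eqref{forms}, we get
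\begin{equation}\label{three}
\vw^T\bP\vw=1-\delta+\cO(\eps),\qquad\vy^T\bR\vy=1+\delta+\cO(\eps),\qquad\vy^T\bP\vw=\delta+\cO(\eps).
\end{equation}
Therefore $K=(1-\delta^2)+\delta^2+\cO(\eps)=1+\cO(\eps)$, whatever the value of $\delta$. By Proposition \ref{p3}(a), the expression \eqref{wt} is a constant times $1+\cO(\eps)$. After division by its mean, it has variance at most $C_j\eps^2$, as required.
\end{proof}

By \eqref{pow}, Theorems \ref{t2} and \ref{t3} describe the joint distribution of $\bA^+\bA\vz,\bA^+\vz,\dots,(\bA^+)^{q-1}\vz$. The case $q=1$ already covers $\vz^T\bA^+\vz=\rho_1^2$, which is, up to a constant, Srivastava's high-dimensional version of Hotelling's statistic \cite{Sri}.

\subsection{Asymptotic distribution under double asymptotic regime}

We now let $n\to\infty$ and allow all other parameters to depend on $n$, with $r>n$. Put
\[
\beta=\frac{\tr(\bD\bP)}V,\qquad\gamma=\frac{\tr\bD^2}V,\qquad
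\omega_{il}=(1+\beta-p_i-p_l)^2+\beta^2+\gamma,\qquad\omega=\min_{i,l}\omega_{il},
\]
and define
\[
s^2(\vm,\vz)=\frac12\sum_{i,l}\omega_{il}\,d_id_l\,(m_iz_l+m_lz_i)^2 .
\]
Since $\omega_{il}\le6$, we have
\begin{equation}\label{sb}
\omega\,(\vm^T\bD\vm)(\vz^T\bD\vz)\le s^2(\vm,\vz)\le12\,(\vm^T\bD\vm)(\vz^T\bD\vz).
\end{equation}
We use the following conditions.
\begin{description}
\item[(A1)] $\omega V\to\infty$.
\item[(A2)] $\omega\sum_ip_i^2/\max_ip_i^2\to\infty$.
\end{description}

Suppose that the condition number $\varkappa$ is bounded. Then $n/(\varkappa r)\le p_i\le\varkappa n/r$, so either all $p_i\le1/4$ or $\beta\ge1/(4\varkappa^2)$. Hence $\omega$ is bounded away from zero, and both conditions hold as soon as $r-n\to\infty$. This includes $r/n\to1$ and $r/n\to\infty$ at any speed. The conditions also hold for $\lambda_i=i^{-a}$ with a fixed $a>1$ and any $r\ge2n$, because then of order $n$ of the $p_i$ are bounded away from $0$ and $1$.

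\begin{theorem}\label{t4}
Let $\bA\sim\mathcal W_k(n,\bS)$ with $\operatorname{rank}(\bS)=r>n$, and let $\vm$ be a vector of constants with $\vm^T\bS\vm>0$.
\begin{itemize}
\item[(a)] Under (A1), for every non-random $\vz$ with $\vz^T\bS\vz>0$,
\[
\frac{\sqrt V}{s(\vm,\vz)}\Big(\frac V{t_0}\,\vm^T\bA^+\vz-\vm^T\bD\vz\Big)\stackrel d\longrightarrow\cN(0,1).
\]
\item[(b)] Let $\vz\sim\cN_k(\vmu,\kappa\bS)$, $\kappa>0$, be independent of $\bA$. Under (A1) and (A2),
\[
\frac{\sqrt V}{\sigma(\vm)}\Big(\frac V{t_0}\,\vm^T\bA^+\vz-\vm^T\bD\vmu\Big)\stackrel d\longrightarrow\cN(0,1),
\]
where
\[
\sigma^2(\vm)=s^2(\vm,\vmu)+\kappa\sum_{i,l}(1+\mathbf 1_{\{i=l\}})\,\omega_{il}\,d_id_l\,m_i^2\lambda_l+\kappa V\,\vm^T\bD\bS\bD\vm .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Normalize so that $\vm^T\bD\vm=\vz^T\bD\vz=1$, and put $\eps=V^{-1/2}$. By (A1) and \eqref{sb}, $\eps\to0$ and $\eps/s(\vm,\vz)\to0$. By Theorem \ref{t3}, we may replace $\bA^+\vz$ by $\tilde\vx=\rho_1^2\vf_1$.

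Write $\tau_j=t_0e^{\eps\zeta_j}$ for $j=1,2$. In this proof $\bP_j,\bR_j,\bD_j$ are evaluated at $\tau_j\bS$, and $\vy,\vw$ stand for $\vy_1,\vw_1$. Put $\bT=\bI-\bP_2\vw\vw^T/\vw^T\bP_2\vw$. By \eqref{upd}, $\bP(\tau_2\bS_2)=\bT\bP_2=\bP_2\bT^T=\bT\bP_2\bT^T$, and hence $\bD(\tau_2\bS_2)=\bT\bD_2\bT^T$. With independent standard normal vectors $\vg_1$ and $\vg_2$, we may thus take
\begin{equation}\label{two}
\vy=\bP_1\vz+\eta_1\bD_1^{1/2}\vg_1,\qquad\vy_2=\bT\big(\bP_2\vy+\eta_2\bD_2^{1/2}\vg_2\big).
\end{equation}
By \eqref{psi} and dominated convergence, the distribution of $\zeta_1$ tends to $\cN(0,1)$ in total variation. By Proposition \ref{p3}(b), so does the conditional distribution of $\zeta_2$, uniformly in the first step. We may therefore assume that $\zeta_1,\zeta_2,\vg_1,\vg_2$ are independent and standard normal. The estimates in the proof of Theorem \ref{t3} remain valid in probability.

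Let $\alpha$ and $\delta$ be as in that proof, and put
\[
\bar\vz=\bD^{1/2}\vz,\qquad\bB=\tfrac{1+\beta}2\,\bI-\bP,\qquad b_0=\bar\vz^T\bB\bar\vz,\qquad\omega_0=\beta^2+\gamma .
\]

We first expand $\rho_1^2$. By \eqref{der},
\begin{align*}
\vz^T\bD_1\vz&=1+\eps\zeta_1(1-2\alpha)+O_P(\eps^2),\\
\vg_1^T\bD_1\vg_1/V&=\vg_1^T\bD\vg_1/V+\eps\zeta_1(1-2\beta)+O_P(\eps^2).
\end{align*}
We have $1-2\delta=2b_0+\beta$ and $\bI-2\bP=2\bB-\beta\bI$. So \eqref{eta} gives $V\rho_1^2/t_0=1+\eps U_0+O_P(\eps^2)$, where
\[
U_0=(2b_0+\beta)\zeta_1+\bar\vz^T(2\bB-\beta\bI)\vg_1-\eps(\vg_1^T\bD\vg_1-V).
\]

We next expand $\vf_1=(\vy-\vy_2)/\|\vy-\vy_2\|^2$. Put $\vxi=\bD_2^{1/2}\vg_2$. By \eqref{two},
\[
\vf_1=a\,\bR_2\vy+b\,\bP_2\vw-h\,\vxi
\]
with scalars $a=\|\vf_1\|^2$, $h=a\eta_2>0$ and $b$. The relations $\vf_1^T\vy=1$ and $\vf_1^T\vw=0$ read
\begin{equation}\label{lin}
\begin{pmatrix}\vy^T\bR_2\vy&\vy^T\bP_2\vw\\-\vy^T\bP_2\vw&\vw^T\bP_2\vw\end{pmatrix}
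\begin{pmatrix}a\\b\end{pmatrix}=\begin{pmatrix}1+h\,\vy^T\vxi\\h\,\vw^T\vxi\end{pmatrix}.
\end{equation}
They imply $a^2\vy^T\bR_2\vy+b^2\vw^T\bP_2\vw=a+h(a\vy+b\vw)^T\vxi$. Using this together with $\bR_2^2=\bR_2-\bD_2$ and $\bP_2^2=\bP_2-\bD_2$, we can write the relation $\|\vf_1\|^2=a$ as
\begin{equation}\label{heq}
h^2\|\vxi\|^2-h\,\vv^T(\bI-2\bP_2)\vxi=\vv^T\bD_2\vv,\qquad\vv=a\vy-b\vw .
\end{equation}

By \eqref{three}, $\vy^T\bD\vy$ and $\vw^T\bD\vw$ are $O_P(1)$. Hence the scalar products of $\vxi$ with $\vy$, $\vw$, $\bP_2\vy$ and $\bP_2\vw$ are $O_P(1)$. The eigenvalues of $\bP_2-\bP$ are at most $d_i(e^{\eps|\zeta_2|}-1)$ in absolute value, so \eqref{three} also holds for $\bP_2$ and $\bR_2$. The matrix in \eqref{lin} therefore has determinant $1+O_P(\eps)$, and
\[
(a,b)=(1-\delta,\ \delta)+O_P(\eps+h).
\]
Now \eqref{heq} gives $h^2V\le O_P(1)(1+h)^2$, whence $h=O_P(\eps)$. Using \eqref{heq} again, and $h>0$, we obtain
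\[
h\|\vxi\|=\|\bD_2^{1/2}\vv\|+O_P(\eps)=\big\|(\bP-\delta\bI)\bar\vz+\eps\bD\vg_1\big\|+O_P(\eps).
\]
The last norm is an $\eps$-Lipschitz function of $\vg_1$. By the Gaussian Poincar\'e inequality, it is within $O_P(\eps)$ of its root mean square $h_0$, where
\[
h_0^2=\|(\bP-\delta\bI)\bar\vz\|^2+\gamma=\|\bB\bar\vz\|^2-b_0^2+\omega_0 .
\]
Thus $h=\eps h_0+O_P(\eps^2)$.

Write $\vm=\vartheta\vz+\vm_0$ with $\vartheta=\vm^T\bD\vz$. Then $\bar\vm=\bD^{1/2}\vm_0$ is orthogonal to $\bar\vz$ and has norm at most one. From \eqref{der} and \eqref{two},
\begin{align*}
\vm_0^T\bR_2\vy&=\eps\big[(\zeta_1+\zeta_2)\,\bar\vm^T\bB\bar\vz+\bar\vm^T\bR\vg_1\big]+O_P(\eps^2),\\
\vm_0^T\bP_2\vw&=\eps\big[(\zeta_1+\zeta_2)\,\bar\vm^T\bB\bar\vz-\bar\vm^T\bP\vg_1\big]+O_P(\eps^2).
\end{align*}
We have $\vz^T\vf_1=1$ and $(1-\delta)\bR-\delta\bP=\bB+b_0\bI$. Hence $\vm^T\vf_1=\vartheta+\eps U_1+O_P(\eps^2)$, where
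\[
U_1=(\zeta_1+\zeta_2)\,\bar\vm^T\bB\bar\vz+\bar\vm^T(\bB+b_0\bI)\vg_1-h_0\,\bar\vm^T\vg_2 .
\]
Combining the two expansions,
\[
\sqrt V\Big(\frac V{t_0}\vm^T\tilde\vx-\vartheta\Big)=\vartheta U_0+U_1+O_P(\eps).
\]

The variables $U_0$ and $U_1$ are centred, and
\begin{align*}
\Var U_0&=4\|\bB\bar\vz\|^2+4b_0^2+2\omega_0,\qquad
\Cov(U_0,U_1)=2\bar\vm^T\bB^2\bar\vz+4b_0\,\bar\vm^T\bB\bar\vz,\\
\Var U_1&=2(\bar\vm^T\bB\bar\vz)^2+\|\bB\bar\vm\|^2+2b_0\,\bar\vm^T\bB\bar\vm+\|\bar\vm\|^2\big(\|\bB\bar\vz\|^2+\omega_0\big).
\end{align*}
On the other hand, $\omega_{il}=(B_{ii}+B_{ll})^2+\omega_0$. With $\vx=\bD^{1/2}\vm=\vartheta\bar\vz+\bar\vm$, this gives
\[
s^2(\vm,\vz)=\|\bB\vx\|^2+2b_0\vx^T\bB\vx+\|\vx\|^2\|\bB\bar\vz\|^2+2\vartheta\vx^T\bB^2\bar\vz+2(\vx^T\bB\bar\vz)^2+\omega_0(\|\vx\|^2+\vartheta^2).
\]
Comparing the coefficients of the powers of $\vartheta$ shows that $\Var(\vartheta U_0+U_1)=s^2(\vm,\vz)$.

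So $(\vartheta U_0+U_1)/s(\vm,\vz)$ is a polynomial of degree at most two in independent standard normal variables, with mean zero and variance one. Its quadratic part has operator norm at most $\eps/s(\vm,\vz)\to0$. Its cumulant of order $j\ge3$ is bounded by a constant times the $(j-2)$th power of this norm, so it converges to $\cN(0,1)$. The remainder is negligible, and (a) follows.

(b) Part (a) holds along every sequence of vectors, so the convergence is uniform in $\vz$. Let $U$ be the statistic of part (a), evaluated at the random $\vz$. Then $U$ is asymptotically standard normal conditionally on $\vz$. The statistic in (b) equals
\[
\frac{s(\vm,\vz)}{\sigma(\vm)}\,U+\frac{\sqrt V\,\vm^T\bD(\vz-\vmu)}{\sigma(\vm)} .
\]
The second term is exactly normal, and $\sigma^2(\vm)=\E s^2(\vm,\vz)+\kappa V\vm^T\bD\bS\bD\vm$. It remains to show that $s^2(\vm,\vz)/\E s^2(\vm,\vz)\to1$ in probability.

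Write $s^2(\vm,\vz)=\vz^T\bC\vz$ with $\bC$ positive semi-definite. The variance of this form is at most $4\kappa\,\lambda_{\max}(\bC\bS)\,\E(\vz^T\bC\vz)$, and its mean is at least $\kappa\tr(\bC\bS)$. By \eqref{sb} and $\bD\bS=\bP^2/t_0$, its variance divided by its squared mean is at most $48\max_ip_i^2/(\omega\sum_ip_i^2)$. This tends to zero by (A2).
\end{proof}

The result extends to several linear combinations.

\begin{theorem}\label{t5}
Let $\bA$ and $\vz$ satisfy the conditions of Theorem \ref{t4}(b). Let $\bM$ be a $p\times k$ matrix of constants, with $p$ fixed and $\operatorname{rank}(\bM\bS)=p$. Define the symmetric matrix $\mathbf\Omega$ by $\mathbf l^T\mathbf\Omega\mathbf l=\sigma^2(\bM^T\mathbf l)$ for $\mathbf l\in\mathbb R^p$. Then
\[
\sqrt V\,\mathbf\Omega^{-1/2}\Big(\frac V{t_0}\,\bM\bA^+\vz-\bM\bD\vmu\Big)\stackrel d\longrightarrow\cN_p(\mathbf 0,\bI_p).
\]
\end{theorem}

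\begin{proof}
For each fixed unit vector $\mathbf l$, apply Theorem \ref{t4}(b) with $\vm=\bM^T\mathbf\Omega^{-1/2}\mathbf l$. The Cram\'er--Wold theorem completes the proof.
\end{proof}

\section{Finite sample performance}

Direct simulation of $\bA^+\vz$ requires $nr$ normal variables and, with standard linear algebra, of order $n^2r$ operations. In the eigenbasis of $\bS$, Theorem \ref{t2} leads to the following algorithm.
\begin{description}
\item[a)] Generate $\vz$, $\tau_1$ and $\vg_1$. Compute $\eta_1$ and $\vy_1$ from \eqref{quad} and \eqref{two}.
\item[b)] Generate $\tau_2$, using \eqref{upd} for its density, and $\vg_2$. Compute $\eta_2$ and $\vy_2$ in the same way, with $\vxi_2=\bT\bD_2^{1/2}\vg_2$.
\item[c)] Return $\tilde\vx$ from \eqref{rep}. If exactly unbiased Monte Carlo estimates are required, return the weight $L_2$ as well.
\end{description}
The variables $\log\tau_1$ and $\log\tau_2$ have log-concave densities, which can be evaluated up to normalization in $O(r)$ operations. The rest of the computation of $\tilde\vx$ takes $O(r)$ operations. We report no Monte Carlo study, and give three analytic checks instead.

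First, the order of the variance bound in Theorem \ref{t3} cannot be improved. The first quantity in \eqref{norm} is $\chi^2_r$ under the construction. In the Wishart model, it is the sum of independent $\chi^2_{r-n+1}$ and $\chi^2_{n+1}$ variables. The ratio of the $\chi^2_{r+2}$ and $\chi^2_r$ densities at $x$ is $x/r$, so Jensen's inequality gives $\widetilde\E(L_q-1)^2\ge2/r$. This matches the upper bound whenever $V$ is of order $r$.

Second, let $\bS=\bI_r$. The densities in Theorem \ref{t1} then give
\[
\frac{\|\vy_1\|^2}{\|\vz\|^2}\sim\mathrm{Beta}\Big(\frac n2,\frac{r-n}2\Big),\qquad
\frac{\|\vw_2\|^2}{\|\vy_1\|^2}\sim\mathrm{Beta}\Big(\frac{r-n+2}2,\frac{n-1}2\Big).
\]
The first is the classical law of a projection onto a uniformly distributed subspace. The second ratio is the squared cosine of the angle between $\vy_1$ and $\bA^+\vy_1$. Its law is the one obtained from the inverse Wishart distribution, since $\bA$ restricted to its range is $\mathcal W_n(r,\bI_n)$ in this case.

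Third, let $\bS=\bI_r$, put $c=n/r$, and let $\vm$ and $\vz$ be orthonormal. Theorem \ref{t4}(a) gives $\vm^T\bA^+\vz$ the asymptotic variance $c(1-c+c^2)/(r^3(1-c)^3)$. For fixed $c\in(0,1)$, this agrees to leading order with $r^{-2}\E\tr(\bA^+)^2-r^{-3}(\E\tr\bA^+)^2$, the value implied by orthogonal invariance.

\section{Summary}

The Moore--Penrose inverse of the sample covariance matrix, multiplied by the sample mean, appears in discriminant analysis and portfolio theory whenever there are more variables than observations. We have derived the exact distribution of this product for an arbitrary covariance matrix, jointly with the products involving higher powers of the inverse.

The distribution is that of an expression in two Gaussian vectors and two scalars, reweighted by an explicit factor. Without the weight the expression is only an approximation. Its total variation error is at most $CV^{-1/2}$ for all covariance matrices and all dimensions, although we have not evaluated the constant $C$ numerically. The representation also yields the asymptotic normality of linear combinations of the product, with an explicit variance and without any restriction on the mean vector.

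\end{document}
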